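# Constrained Bayesian Optimization under Partial Observations: The Exact Almost Sure Rate of Balanced Improvements

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Li proved that expected improvement with constraint and balance (EICB) converges almost surely when the constraint values are fully observable and the priors are non-degenerate with the no-empty-ball property. We prove convergence without these assumptions and determine its rate, under exact posterior inference. For Matérn-$\nu$ priors in dimension $d$ and any number of constraints, the error after $N$ evaluations is almost surely at most $N^{-1-\min(\nu,2)/d}$, up to logarithms. This is faster than $1/N$ in every dimension. It holds even if each constraint reveals only its sign and the objective is hidden at infeasible solutions. When violated constraints are censored, we prove a matching almost sure lower bound for EICB. Finally, we show that capping the improvement at every second step removes this barrier and gives stretched-exponential convergence.

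## 1 Introduction

We study the black-box problem

$$
\text{minimize } f(x)\quad\text{subject to}\quad g_1(x)\le 0,\dots,g_m(x)\le 0, \tag{1}
$$

over $\Omega=[0,1]^d$. Its feasible set is $\chi$ and its optimal value is $f^*_\chi$. In a partially observable constrained optimization problem (POCOP), an infeasible evaluation returns no objective value, and a violated constraint returns only a flag. This happens, for example, when a robot trial is aborted [1].

Wang and Li [2] proposed the EICB acquisition function for constrained Bayesian optimization (CBO) of such problems. Their Theorem 1 states that, almost surely, the maximal acquisition value tends to zero and the best evaluated objective tends to $f^*_\chi$. It leaves two issues open.

- First, it assumes that constraint values are fully observable, which excludes the censored constraints that motivate the method. It also requires non-degenerate Gaussian processes (GPs) with the no-empty-ball (NEB) property, which excludes the squared exponential kernel.
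- Second, it gives no rate. Whether EICB has a better rate than ordinary expected improvement with constraints (EIC) is left open in [2, Section E.1].

Our contributions are as follows.

- We prove both conclusions of that theorem under partial observations, for all continuous GP priors whose constraints have positive variance.
- We find the exact almost sure convergence exponent under censored observations and Matérn priors. It is $1+\min(\nu,2)/d$ for every number of constraints and every bounded exploration function. In particular, EICB and EIC have the same exponent.
- We give a capped variant of EICB whose error is almost surely at most $\exp(-cN^\eta)$ under the same observations, with an explicit $\eta>0$.

## 2 Related Works

### 2.1 Constrained Bayesian Optimization

EIC goes back to Schonlau et al. [3]. For unconstrained expected improvement (EI), Vazquez and Bect [4] proved consistency under NEB. Bect et al. [5] removed NEB by a supermartingale argument, which our consistency proof follows.

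The closest rates are due to Wang et al. [6], who analyze EIC under full observations, building on Bull [7]. Their constraint lies in a reproducing kernel Hilbert space (RKHS), and their objective lies in an RKHS or is a GP sample. Up to logarithms, they obtain $N^{-\nu/(2\nu+d)}$ for Matérn kernels and $N^{-1/2}$ for the squared exponential kernel. For RKHS objectives they also obtain $N^{-\min(\nu,1)/d}$. All these exponents are at most one. We keep the model of [2], in which the constraints are GP samples too, and obtain an exponent above one with less feedback.

Superpolynomial convergence on GP paths is known for other algorithms without constraints [8, 9].

### 2.2 Optimization with Failed Evaluations

Bachoc et al. [10] model failure by the sign of a latent GP and prove consistency of EI multiplied by the posterior probability of success. Iwazaki et al. [11] give regret bounds for a failure-aware confidence-bound method, assuming that an optimum lies in the interior of the feasible set. We allow active constraints and assume no constraint qualification.

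### 2.3 Related Proof Techniques

Our main tool, Lemma 1, is a probabilistic inequality in the spirit of the colorful fractional Helly theorem [12]. Its proof uses the classical surjectivity of face-preserving maps. Lemma 2 bounds the diameter of a near-optimal set by Gaussian rotation. Ota [13] uses this method for that purpose; we apply it to a single scale of the process. We also use the standard contraction argument for greedy algorithms [14], and the observation that stationarity makes the location of an interior extremum absolutely continuous [15].

## 3 Preliminaries of CBO

### 3.1 Surrogate Model

Let $g_0=f,g_1,\dots,g_m$ be independent GPs with continuous paths, with $\operatorname{Var}g_i(x)>0$ for all $x$ and all $i\ge1$.

An evaluation at $x$ returns $o_i(g_i(x))$ for $i=1,\dots,m$. Each $o_i$ is a fixed Borel map, and $\mathbf 1\{u\le0\}$ is a Borel function of $o_i(u)$. The value $f(x)$ is returned when $x\in\chi$. At infeasible solutions it is either always returned or never returned.

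**Definition 1 (Censored observations).** The observations are *censored* if every $o_i$ is constant on $(0,\infty)$ and $f$ is never returned at infeasible solutions.

Full observation is the case $o_i(u)=u$. The heterogeneous-likelihood model of [2], in its noise-free limit, has $o_i(u)=u$ for $u\le0$ and $o_i(u)=1$ otherwise. Binary feedback has $o_i(u)=\mathbf 1\{u>0\}$.

Let $\mathcal F_n$ be the completed $\sigma$-algebra of the first $n$ evaluations, and let $\mathbb P_n,\mathbb E_n$ denote conditioning on it. The surrogate is the exact posterior.

Under $\mathbb P_n$, the processes $g_0,\dots,g_m$ are independent and $f$ is Gaussian. This follows by induction. The next solution is $\mathcal F_n$-measurable, and each constraint observation concerns one process only. Once these observations are known, so is the decision whether to return $f$.

For the rates we use the following assumption.

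**Assumption 1.** Each $g_i$, $0\le i\le m$, has a constant mean and a Matérn kernel of smoothness $\nu_i\in(0,\infty]$, where $\nu_i=\infty$ means squared exponential. Variances and length scales are arbitrary. The number $\gamma=\min(\nu_i,2)$ is the same for all $i$.

### 3.2 Infill Criterion

As in [2], the first solution $x^1$ is fixed and feasible, so we work on the event $\mathcal A=\{x^1\in\chi\}$. Let $b_n$ be the best feasible value among the first $n$ evaluations. Define

$$
r_n=b_n-f^*_\chi,\qquad I_n(x)=(b_n-f(x))_+\mathbf 1\{x\in\chi\},
$$

and set both to zero outside $\mathcal A$. With $\mathrm{EI}_n(x)=\mathbb E_n(b_n-f(x))_+$ and $P^i_n(x)=\mathbb P_n(g_i(x)\le0)$, the acquisition function of [2] is

$$
\mathrm{EICB}_n(x)=\mathrm{EI}_n(x)\prod_{i=1}^m\min\bigl\{1,(1+\rho^i_n(x))P^i_n(x)\bigr\}. \tag{2}
$$

The exploration functions $\rho^i_n$ may be any data-dependent functions with values in a fixed interval $[0,\bar\rho]$. Taking $\rho^i_n=0$ gives EIC, which equals $\mathbb E_nI_n(x)$.

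The next solution is a Borel function of the history such that

$$
\mathrm{EICB}_n(x^{n+1})\ge\theta_0\sup_{\Omega}\mathrm{EICB}_n \tag{3}
$$

for a fixed $\theta_0\in(0,1]$. It therefore suffices to evaluate and maximize (2) within constant factors.

## 4 Main Results

### 4.1 Convergence under Partial Observations

**Theorem 1.** *Under any observation model of Section 3.1 and the rule (3), almost surely on $\mathcal A$:*

1. *$\sum_n\sup_\Omega\mathrm{EICB}_n<\infty$;*
2. *$b_n\to f^*_\chi$.*

The proof is in Section A of the supplementary document. This result contains Theorem 1 of [2].

### 4.2 The Exact Almost Sure Rate

Our main theorem quantifies both conclusions, from above and from below.

**Theorem 2.** *Suppose Assumption 1 holds and the solutions are chosen by (3). There is a deterministic $\kappa<\infty$ with the following properties.*

1. *Under any observation model of Section 3.1, almost surely on $\mathcal A$, for all large $N$,*
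$$
\min_{n\le N}\sup_\Omega\mathrm{EICB}_n\le N^{-1-\gamma/d}\log^\kappa N
\qquad\text{and}\qquad
r_N\le N^{-1-\gamma/d}\log^\kappa N .
$$
2. *Suppose the observations are censored and all $\nu_i$ are finite. Almost surely on $\mathcal A\cap\{\chi\ne\Omega\}$,*
$$
\sup_\Omega\mathrm{EICB}_N\ge N^{-1-\gamma/d}\log^{-\kappa}N\quad\text{for all large }N,
$$
*and, unless the minimizer of (1) is a vertex of $\Omega$,*
$$
r_N\ge N^{-1-\gamma/d}\log^{-\kappa}N\quad\text{for infinitely many }N .
$$

The two parts are proved in Sections B and C. The minimizer is almost surely unique, by Lemma 2. The event on which the last bound applies has positive probability, because Matérn priors have full support in $C(\Omega)$. On that event,

$$
\limsup_{N\to\infty}\frac{\log r_N}{\log N}=-1-\frac{\gamma}{d}\qquad\text{almost surely.}
$$

For the Matérn $5/2$ kernel used in [2], the exponent is $1+2/d$.

The exponent has a simple interpretation. After $N$ evaluations, an undetected feasible region of diameter about $N^{-1/d}$ still has posterior probability about $N^{-\gamma/d}$. It has about $N$ possible locations, so the best of them has acquisition value about $N^{-1-\gamma/d}$. EICB refines its incumbent until the remaining gain falls to that level.

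### 4.3 A Capped Acquisition Function

Limiting the reward for such unlikely discoveries removes the barrier. For $u>0$, let

$$
\mathrm{EI}^{u}_n(x)=\mathbb E_n\min\{u,(b_n-f(x))_+\}.
$$

This is the difference of the usual EI formulas with incumbents $b_n$ and $b_n-u$. Put $\eta=1/(m+4+8d/\gamma)$. *Capped EICB* chooses $x^{n+1}$ as follows.

- For odd $n$, it uses (3).
- For each $l\ge1$, the even $n\in[2^l,2^{l+1})$ are split into $J_l=\lceil2^{\eta l}\rceil$ consecutive stages whose lengths differ by at most one. In stage $j$, it uses (3) with $\mathrm{EI}_n$ replaced by $\mathrm{EI}_n^{u}$, where $u=2^{-j}$.

**Theorem 3.** *Under Assumption 1 and any observation model of Section 3.1, capped EICB satisfies $r_N\le2^{-(N/4)^\eta}$ for all large $N$, almost surely on $\mathcal A$.*

The proof is in Section D.

## 5 Concluding Remarks

EICB converges under partial observations, and under censoring its almost sure exponent is exactly $1+\min(\nu,2)/d$. A bounded exploration function cannot change this exponent, whereas capping the improvement gives superpolynomial convergence. Section E states the limits of the analysis.

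# Supplementary Document: Technical Appendices

Throughout, $\|\cdot\|$ is the supremum norm on $\Omega$, and $H_i$ is the RKHS of the kernel $k_i$ of $g_i$. The positive constants $c,C,\kappa$ are deterministic and may change from line to line.

We use the Cameron–Martin theorem [16] in the following form.

**(CM)** For $0\ne\psi\in H_i$, one can write $g_i=\xi\psi+\tilde g$, where $\xi\sim\mathcal N(0,\|\psi\|_{H_i}^{-2})$ is independent of $\tilde g$. The laws of $g_i$ and $g_i+\psi$ are equivalent, and their total variation distance is at most $\|\psi\|_{H_i}$.

## Section A. Convergence of EICB

Put $a_n=\sup_x\mathbb E_nI_n(x)$ and $\theta=\theta_0(1+\bar\rho)^{-m}$. On $\mathcal A$,

$$
\mathbb E_nI_n(x)\le\mathrm{EICB}_n(x)\le(1+\bar\rho)^m\,\mathbb E_nI_n(x),
$$

so it suffices to prove the claims about acquisition values for $a_n$. Since $r_n-r_{n+1}=I_n(x^{n+1})$, rule (3) gives

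$$
\mathbb E_n[r_n-r_{n+1}]\ge\theta a_n. \tag{A.1}
$$

*Proof of Theorem 1.*

**Step 1. The acquisition values are summable.** Summing (A.1) yields

$$
\theta\sum_{n\ge N}\mathbb Ea_n\le\mathbb Er_N\le2\,\mathbb E\|f\|<\infty. \tag{A.2}
$$

This proves the first statement.

**Step 2. Rational points are dense in $\chi$.** Let $K$ be the intersection of $\Omega$ with a closed ball of rational radius and rational center $z\in\Omega$. Take the radius so small that $\psi_i=k_i(\cdot,z)$ is positive on $K$ for all $i\ge1$. The function

$$
M(s)=\min_K\max_{i\ge1}(g_i+s\psi_i)
$$

is strictly increasing. By Fubini's theorem, $\mathbb P(M(s)=0)=0$ for some $s$. By (CM), the same holds for $s=0$.

Hence, almost surely, every such $K$ that meets $\chi$ contains a strictly feasible point. Strictly feasible points form an open subset of $\Omega$, so $\chi\cap\mathbb Q^d$ is dense in $\chi$.

**Step 3. No rational point improves on the limit.** For fixed $x$, the sequence $I_n(x)$ is nonincreasing, and $\mathbb EI_n(x)\le\mathbb Ea_n\to0$. Thus, almost surely on $\mathcal A$, we have $\lim b_n\le f(x)$ for all $x\in\chi\cap\mathbb Q^d$. Step 2 and continuity of $f$ finish the proof. ∎

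## Section B. The Upper Bound

### B.1 An inequality for independent, nearly affine functions

The following lemma compares the probability that *some* point satisfies several random inequalities with the probability that a *fixed* point does. Only a logarithmic factor is lost, however thin the solution set is. No Gaussianity is needed, so the lemma applies to censored posteriors.

**Lemma 1.** *Let $Y_0,\dots,Y_m$ be independent random continuous functions on a cube $Q\subset\mathbb R^d$, and let $t>0$. Let $G$ be the event that each $Y_i$ is uniformly within $t/2$ of some affine function on $Q$. Put $p=\sup_{x\in Q}\prod_i\mathbb P(Y_i(x)\le0)$. For every integer $J\ge1$,*

$$
\mathbb P\Bigl(G\cap\{\exists x\in Q:\ \max_iY_i(x)\le-2t\}\Bigr)\le C_{d,m}\,J^{m+1}(p+2^{-J}).
$$

*Proof.* Define the continuous functions

$$
\varphi_i(x)=\max\bigl\{2^{-J},\ \mathbb E\min\{1,(-Y_i(x))_+/t\}\bigr\}.
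$$

They satisfy $\varphi_i(x)\le\max\{2^{-J},\mathbb P(Y_i(x)\le0)\}$, and

$$
\mathbb P(Y_i(x)\le-t)\le\varphi_i(x),\qquad\prod_i\varphi_i(x)\le p+2^{-J}. \tag{B.1}
$$

The *level* of $x$ is $\ell(x)=(\lfloor-\log_2\varphi_i(x)\rfloor)_i\in\{0,\dots,J\}^{m+1}$. The *type* of $x$ consists of its level and the smallest face of $Q$ containing it. Choose one representative of each type that occurs, and let $v(x)$ be the representative of the type of $x$.

For an occurring level $\ell$, let $\mathcal V_\ell$ be the set of representatives whose level differs from $\ell$ by at most one in each coordinate. A cube has $3^d$ nonempty faces, so $|\mathcal V_\ell|\le3^{d+m+1}$.

Triangulate $Q$ so finely that each $\varphi_i$ varies by at most a factor of two on each simplex. Let $T:Q\to Q$ be affine on each simplex and send each vertex $y$ of the triangulation to $v(y)$. Then $T$ is continuous and maps every facet of $Q$ into itself. For any $x\in Q$, the $j$-th coordinate of $T-x$ is therefore nonpositive on the lower $j$-th facet and nonnegative on the upper one. The Poincaré–Miranda theorem says that such a map has a zero. Hence $T$ is onto.

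It follows that every $x\in Q$ is a convex combination $\sum_j\lambda_jv(y_j)$, where $y_0,\dots,y_d$ span one simplex. All the points $v(y_j)$ lie in $\mathcal V_{\ell(y_0)}$. If $G$ holds and $Y_i(x)\le-2t$, then

$$
\sum_j\lambda_jY_i(v(y_j))\le Y_i(x)+t\le-t .
$$

The event in the lemma is therefore contained in

$$
\bigcup_\ell\ \bigcap_{i=0}^m\ \bigcup_{v\in\mathcal V_\ell}\{Y_i(v)\le-t\}.
$$

Fix $\ell=\ell(y)$. Every $v\in\mathcal V_\ell$ has $\varphi_i(v)\le4\varphi_i(y)$. By independence and (B.1), the term with index $\ell$ has probability at most $(4\cdot3^{d+m+1})^{m+1}(p+2^{-J})$. There are at most $(J+1)^{m+1}$ levels. ∎

### B.2 Properties of the priors

From now on, Assumption 1 is in force.

**Regularity.** Let $T_yg(x)=g(y)$ if $\gamma\le1$, and let $T_yg(x)=g(y)+\nabla g(y)^\top(x-y)$ if $\gamma>1$. Put

$$
Z=\|f\|+\max_{0\le i\le m}\ \sup_{x\ne y}\frac{|g_i(x)-T_yg_i(x)|}{|x-y|^\gamma\log(e+1/|x-y|)} . \tag{B.2}
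$$

If $\gamma\le1$, increments of $g_i$ at distance $s$ have variance $O(s^{2\gamma}\log(e+1/s))$. If $\gamma>1$, increments of its partial derivatives have variance $O(s^{2\gamma-2}\log(e+1/s))$. Dudley's modulus of continuity [17] exceeds these standard deviations by a factor $O(\sqrt{\log(e+1/s)})$, so $Z<\infty$ almost surely. Fernique's theorem [16] then gives $\mathbb P(Z>z)\le Ce^{-cz^2}$.

For small $t>0$, write $L=\log(1/t)$ and $h_t=1/\lceil(L^3/t)^{1/\gamma}\rceil$. Let $\mathcal Q_t$ be the grid of closed cubes of side $h_t$ in $\Omega$. Let $G_t$ be the event that $\|f\|\le L$ and that, on each cube of $\mathcal Q_t$, each of $g_0,\dots,g_m$ is within $t/2$ of an affine function.

If $Z\le L$, the Taylor error on a cube is at most $CL^2h_t^\gamma\le Ct/L$. Thus, for small $t$,

$$
\mathbb P(G_t^c)\le Ce^{-cL^2}. \tag{B.3}
$$

**The cost of a feasibility margin.** With $\inf\emptyset=\infty$, define

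$$
V_t=\min\Bigl\{\|f\|,\ \inf\{f(x):\max_{i\ge1}g_i(x)\le-2t\}\Bigr\},\qquad\Delta_t=V_t-V_0\ge0.
$$

On $\mathcal A$ we have $V_0=f^*_\chi$. Choose $\psi_i\in H_i$ with $\psi_i\ge1$ on $\Omega$, for instance a multiple of $k_i(\cdot,x^1)$. Then $V_t$ is at most the value of $V_0$ for the shifted constraints $g_i+2t\psi_i$. Since $|V_0|\le\|f\|$, conditioning on $f$ and applying (CM) gives

$$
\mathbb E\Delta_t\le Ct. \tag{B.4}
$$

**Lemma 2.** *Let $g$ be one of $g_0,\dots,g_m$, and let $K\subset\Omega$ be a fixed nonempty compact set. For $r>0$ and $0<\delta\le1$,*

$$
\mathbb P\bigl(\operatorname{diam}\{x\in K:g(x)\le\min\nolimits_Kg+r\}\ge\delta\bigr)\le Cr\delta^{-\gamma}\sqrt{\log(e/\delta)},
$$

*where $C$ does not depend on $K$. In particular, the minimizer on $K$ is almost surely unique.*

*Proof.* Call the event $F$. Suppose $g=U+W$, with $U,W$ independent and continuous and $W$ centered Gaussian. Suppose also that $\operatorname{Var}(W(x)-W(y))\ge\sigma^2$ whenever $|x-y|\ge\delta$. We claim that

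$$
\mathbb P(F)\le8\pi r\,\mathbb E\|W\|/\sigma^2. \tag{B.5}
$$

Put $\epsilon=2\sqrt{2\pi}\,r/\sigma$. If $\epsilon>1$, the claim follows from $\mathbb E\|W\|\ge\sigma/\sqrt{2\pi}$. Otherwise let $W'$ be an independent copy of $W$. The process $g'=U+\sqrt{1-\epsilon^2}\,W+\epsilon W'$ has the law of $g$, and $g'\le g+\epsilon^2\|W\|+\epsilon W'$.

Condition on $(U,W)$. Outside $F$, evaluate $g'$ at a minimizer of $g$. On $F$, evaluate it at two $r$-optimal points $x,y$ with $|x-y|\ge\delta$, and use $\mathbb E\min\{W'(x),W'(y)\}\le-\sigma/\sqrt{2\pi}$. We obtain

$$
0=\mathbb E\min_Kg'-\mathbb E\min_Kg\le\epsilon^2\,\mathbb E\|W\|+\bigl(r-\epsilon\sigma/\sqrt{2\pi}\bigr)\mathbb P(F),
$$

which is (B.5).

If $\gamma=2$, take $W=g-\mathbb Eg$. Then we may take $\sigma=c\delta$, and $\mathbb E\|W\|\le C$.

If $\gamma<2$, the Matérn kernel is a constant multiple of

$$
\int_0^\infty s^{\gamma-1}e^{-s}\exp\bigl(-|A(x-y)|^2/(4s)\bigr)\,ds
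$$

for an invertible matrix $A$. Let $W$ carry the part $s\in[\delta^2,2\delta^2]$, and let $U$ carry the rest and the mean. The variance of $W$ is of order $\delta^{2\gamma}$, and its increment variance is of order $\delta^{2\gamma}\min\{1,|x-y|^2/\delta^2\}$. So we may take $\sigma=c\delta^\gamma$, and Dudley's entropy bound gives $\mathbb E\|W\|\le C\delta^\gamma\sqrt{\log(e/\delta)}$.

In both cases (B.5) proves the lemma. ∎

Since $\chi$ is independent of $f$, Lemma 2 also applies to $f$ with $K=\chi$, on the event $\chi\neq\emptyset$.

### B.3 Proof of Theorem 2, part 1

For $u>0$, put $p_n(u)=\sup_x\mathbb P_n(I_n(x)\ge u)$. Markov's inequality gives $p_n(u)\le a_n/u$.

Apply Lemma 1 under $\mathbb P_n$, with $Y_0=f-b_n+u$ and $Y_i=g_i$ for $i\ge1$. On $\mathcal A$, for each $Q\in\mathcal Q_t$,

$$
\mathbb P_n\Bigl(G_t\cap\{\exists x\in Q:\ f(x)\le b_n-u-2t,\ \max_{i\ge1}g_i(x)\le-2t\}\Bigr)\le CJ^{m+1}\bigl(p_n(u)+2^{-J}\bigr). \tag{B.6}
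$$

Note that if $V_t<b_n$, then $V_t<\|f\|$, so $V_t$ is attained at a point where all constraints are at most $-2t$.

We use (B.6) twice. Summing over all cubes bounds the acquisition values. Summing only over cubes near the incumbent converts that bound into a bound on the actual error.

**Step 1. The total remaining gain.** On $\mathcal A\cap G_t$,

$$
r_n\le\Delta_t+3t+\int_t^{2L}\mathbf 1\{V_t<b_n-u-2t\}\,du .
$$

Outside $G_t$, use $r_n\le2\|f\|$, the Cauchy–Schwarz inequality and (B.3). Sum (B.6) over the $h_t^{-d}$ cubes with $J=\lceil(2+d/\gamma)\log_2(1/t)\rceil$, and use (B.4). For small $t$ this gives

$$
\mathbb Er_n\le Ct+M_t\,\mathbb Ea_n,\qquad M_t=Ct^{-d/\gamma}L^{q},\qquad q=m+2+3d/\gamma .
$$

Together with (A.1), this implies $\mathbb Er_{n+1}-Ct\le(1-\theta/M_t)(\mathbb Er_n-Ct)$. Hence

$$
\mathbb Er_N\le Ct+e^{-\theta(N-1)/M_t}\,\mathbb Er_1.
$$

Taking $t=(N^{-1}\log^{q+2}N)^{\gamma/d}$ and using (A.2), we get

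$$
\sum_{n\ge N}\mathbb Ea_n\le N^{-\gamma/d}\log^\kappa N\quad\text{for large }N. \tag{B.7}
$$

**Step 2. Small acquisition values.** Apply Markov's inequality to (B.7) at $N=2^l$, losing a factor $l^2$, and use the Borel–Cantelli lemma. Then average $a_n$ over $2^l\le n<2^{l+1}$. Almost surely, for all large $N$,

$$
\min_{N/4\le n\le N}a_n\le N^{-1-\gamma/d}\log^\kappa N. \tag{B.8}
$$

This is the first bound of the theorem.

**Step 3. Localization at the incumbent.** Fix a large integer $j_0\ge4$. For $j\ge j_0$, put $t_j=2^{-j}/j^2$ and $\delta_j=(j^32^{-j})^{1/\gamma}$. Define

$$
\Gamma_j=\mathcal A\cap G_{t_j}\cap\{\Delta_{t_j}\le2^{-j-3}\}\cap\bigl\{\operatorname{diam}\{x\in\chi:f(x)\le f^*_\chi+2^{-j}\}<\delta_j\bigr\}.
$$

By (B.3), (B.4) and Lemma 2, $\mathbb P(\mathcal A\setminus\Gamma_j)\le Cj^{-2}$. Almost surely on $\mathcal A$, therefore, $\Gamma_j$ holds for all $j$ from some random index $j_1\ge j_0$ on.

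Suppose that $\Gamma_j$ holds and $2^{-j-1}<r_n\le2^{-j}$. Then

$$
V_{t_j}\le f^*_\chi+2^{-j-3}<b_n-2^{-j-2}-2t_j .
$$

The incumbent and a point attaining $V_{t_j}$ are both feasible and $2^{-j}$-optimal, so they are within $\delta_j$ of each other.

The cubes of $\mathcal Q_{t_j}$ within $\delta_j$ of the incumbent form an $\mathcal F_n$-measurable family. Since $\delta_j/h_{t_j}\le Cj^{8/\gamma}$, there are at most $Cj^{8d/\gamma}$ of them. Put $\kappa_0=m+1+8d/\gamma$. Summing (B.6) over this family gives, for all $J\ge j\ge j_0$,

$$
\mathbb P_n\bigl(\Gamma_j\cap\{2^{-j-1}<r_n\le2^{-j}\}\bigr)\le CJ^{\kappa_0}\bigl(p_n(2^{-j-2})+2^{-J}\bigr). \tag{B.9}
$$

This step does not use the sampling rule.

**Step 4. A small acquisition value certifies a small error.** Let $\tau_k$ be the first $n\ge k$ with $a_n\le2^{-k}$. By Theorem 1, this is an almost surely finite stopping time. Apply (B.9) with $J=k$ on each event $\{\tau_k=n\}$. For $j_0\le j\le k$,

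$$
\mathbb P\bigl(\Gamma_j\cap\{2^{-j-1}<r_{\tau_k}\le2^{-j}\}\bigr)\le Ck^{\kappa_0}2^{j-k}.
$$

The sum over $j_0\le j\le k-(\kappa_0+2)\log_2k$ is $O(k^{-2})$. Almost surely, none of these events occurs once $k$ is large. Since $\tau_k\ge k$, Theorem 1 also gives $r_{\tau_k}\le2^{-j_1}$ for large $k$. Therefore

$$
r_{\tau_k}\le k^{\kappa_0+2}2^{-k}\quad\text{for all large }k. \tag{B.10}
$$

Given a large $N$, choose the largest $k$ for which $2^{-k}$ is at least the right side of (B.8). Then $k=O(\log N)$, so $k\le N/4$, and (B.8) gives $\tau_k\le N$. Now $r_N\le r_{\tau_k}$, and (B.10) proves the second bound. ∎

## Section C. The Lower Bound

Assume that the observations are censored and all $\nu_i$ are finite. Then $H_i$ consists of the restrictions of functions in the Sobolev space of order $\nu_i+d/2$. It contains the smooth bump functions and is stable under multiplication by them.

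We use three further standard facts.

- **(FH)** Two GPs on the same set have equivalent laws if their RKHSs are the same set $H$, their means differ by an element of $H$, and their kernels differ by an element of the Hilbert tensor product $H\otimes H$. This is the Feldman–Hájek theorem in RKHS form [18].
- **(G)** A real log-concave random variable is at least its mean with probability at least $1/e$ [19].
- **(L)** For events $F_n\in\mathcal F_{n+1}$, almost surely, infinitely many $F_n$ occur if and only if $\sum_n\mathbb P_n(F_n)=\infty$. This is Lévy's conditional Borel–Cantelli lemma.

We also use that a conditional expectation of a nonnegative variable $X$ is almost surely positive on $\{X>0\}$.

*Proof of Theorem 2, part 2.*

**Step 1. A cube on which exactly one constraint is violated.** For $i\ge1$, let $U_i$ be the set where all constraints other than $g_i$ are negative. It is independent of $g_i$. The shift argument of Section A, Step 2, with $\psi_i\ge1$, shows that $\sup_{U_i}g_i\ne0$ almost surely.

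Almost surely on $\mathcal A$, the strictly feasible set contains $x^1$. It is open in $\Omega$ and contained in every $U_i$. If all the suprema were negative, it would also be closed, and hence equal to $\Omega$. So on $\mathcal A\cap\{\chi\ne\Omega\}$, some supremum is positive.

There is then a closed cube $B\subset\operatorname{int}\Omega$, with rational vertices, on which one constraint is positive and the others are negative. There are countably many choices. After relabeling, it suffices to work on

$$
E_B=\mathcal A\cap\{g_1>0\text{ and }g_2,\dots,g_m<0\text{ on }B\}
$$

for a fixed $B$. Fix a closed cube $B'\subset\operatorname{int}B$ and a smooth $\psi\ge0$, supported in $\operatorname{int}B$, with $\psi=1$ on $B'$.

**Step 2. The other factors stay positive.** On $E_B$, the objective is never observed in $B$. Its posterior standard deviation on $B'$ is therefore at least $1/\|\psi\|_{H_0}$. Its posterior mean is bounded in absolute value by $\sup_n\mathbb E_n\|f\|<\infty$, and $b_n\ge-\|f\|$.

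For $i\ge2$ and $x\in B'$, we have $P^i_n(x)\ge\mathbb P_n(E_B)$. This converges to $\mathbb P(E_B\mid\mathcal F_\infty)$, which is positive on $E_B$. Hence, almost surely on $E_B$,

$$
\liminf_n\ \inf_{x\in B'}\mathrm{EI}_n(x)\prod_{i\ge2}P^i_n(x)>0. \tag{C.1}
$$

It remains to bound $\sup_{B'}P^1_n$ from below.

**Step 3. The minimizer of $g_1$ on $B'$ is conditionally diffuse.** Let $\mathcal G$ be generated by $f,g_2,\dots,g_m$ and the restriction of $g_1$ to $\Omega\setminus\operatorname{int}B$. Let $y$ be the almost surely unique minimizer of $g_1$ on $B'$. We claim that its conditional law given $\mathcal G$, restricted to $\operatorname{int}B'$, is almost surely absolutely continuous.

First consider the unconditional law. Extend $g_1$ to a stationary process on $\mathbb R^d$, and let $\mathcal M$ be its countable set of strict local minimizers. For a Lebesgue-null Borel set $S$, the probability that $\mathcal M$ meets $S+z$ does not depend on $z$. Its integral over $z$ is $\mathbb E\operatorname{Leb}(\mathcal M-S)=0$. Thus $\mathbb P(y\in S\cap\operatorname{int}B')=0$.

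Next compare the joint law of the restrictions of $g_1$ to $B'$ and to $\Omega\setminus\operatorname{int}B$ with the product of the two marginal laws. These compact sets are disjoint, so smooth cutoffs show that the two RKHSs coincide as sets. The Matérn kernel is smooth off the diagonal, so the two kernels differ by the restriction of a function in $C_c^\infty(\mathbb R^{2d})$. Such a function lies in the tensor square of every Sobolev space.

By (FH), the two laws are equivalent. The conditional law of $g_1|_{B'}$ given $\mathcal G$ is therefore almost surely absolutely continuous with respect to its marginal law. This proves the claim.

**Step 4. An undetected feasible region.** Run the sampling rule fictitiously, answering every query in $B$ with "$g_1$ is violated", the true observations of the other constraints, and no objective value. Answer queries outside $B$ truthfully. Because the observations are censored, this run is $\mathcal G$-measurable. Let $X_n$ be the set of those among its first $n$ queries that lie in $B$.

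Put $s_n=n^{-\gamma/d}\log^{-5}n$, and let $\Lambda_n$ be the set of vertices of the grid $\mathcal Q_{s_n}$ that lie in $B'$. Then $|\Lambda_n|\le n\log^\kappa n$ for large $n$. Define

$$
D_n=\{g_1>0\text{ on }X_n\},\qquad S_n=D_n\cap\{\min\nolimits_{\Lambda_n}g_1\le0\}.
$$

We claim that

$$
\liminf_n\ \mathbb P(S_n\mid\mathcal G)/s_n>0\quad\text{almost surely on }E_B. \tag{C.2}
$$

Write $g_1=\xi\psi+\tilde g$ as in (CM). Since $\psi$ vanishes outside $\operatorname{int}B$, the variable $\xi$ is independent of $(\mathcal G,\tilde g)$. On $B'$, the functions $g_1$ and $\tilde g$ differ by a constant, so $y$ also minimizes $\tilde g$ there. Put $\mu=\tilde g(y)$.

Let $\mathcal W$ be the event that, for some real $w$, the function $\tilde g+w\psi$ is positive on $B\setminus\operatorname{int}B'$ and negative somewhere in $B'$. We first check that $\mathbb P(\mathcal W\mid\mathcal G)>0$ on $E_B$.

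Let $z$ be the center of $B'$, and let $\psi'$ be a smooth bump supported in $\operatorname{int}B'$ with $\psi'(z)=1$. Almost surely on $E_B$, for some integer $R$, the event $\{g_1>0\text{ on }B,\ g_1(z)<R\}$ has positive conditional probability. Subtracting $R\psi'$ from $g_1$ maps this event into $\mathcal W$. The decomposition in (CM) along $\psi'$ shows that this shift preserves the null sets of the conditional law given $\mathcal G$. Hence $\mathbb P(\mathcal W\mid\mathcal G)>0$.

On $\mathcal W$, we have $y\in\operatorname{int}B'$ and $w+\mu<0$. For almost every such $\tilde g$, all sufficiently small $t$, and every value

$$
\xi\in[-\mu-2t,\,-\mu-t], \tag{C.3}
$$

the function $g_1=\xi\psi+\tilde g$ has the following properties, where $L=\log(1/t)$.

- It is positive on $B\setminus\operatorname{int}B'$, because $\xi\ge w$.
- It is positive at all points of $B'$ farther than $(tL^4)^{1/\gamma}$ from $y$. Indeed, $\min_{B'}g_1\ge-2t$. Lemma 2 with $(r,\delta)=(2^{-j},\delta_j)$ and the Borel–Cantelli lemma bound the diameter of the $2t$-optimal set by $C(tL^3)^{1/\gamma}$.
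- It is nonpositive at a vertex of $\mathcal Q_t$ in $B'$. Indeed, $g_1(y)\le-t$, and $\nabla g_1(y)=0$ if $\gamma>1$. By (B.2), the increase from $y$ to the nearest vertex is $O(t/L^2)$.

With $t=s_n$ and $n$ large, (C.3) therefore implies $S_n$, unless $y$ is within $(tL^4)^{1/\gamma}$ of $X_n$. This neighborhood of $X_n$ is $\mathcal G$-measurable and has volume at most $C(\log n)^{-d/\gamma}$. By Step 3, the conditional probability that $y$ lies in it and in $\operatorname{int}B'$ tends to zero.

If $|\mu|\le R$, the independent normal variable $\xi$ satisfies (C.3) with probability at least $c_Rs_n$, where $c_R>0$. Consequently,

$$
\liminf_n\mathbb P(S_n\mid\mathcal G)/s_n\ge c_R\,\mathbb P(\mathcal W\cap\{|\mu|\le R\}\mid\mathcal G).
$$

On $E_B$, the right side is positive for large $R$. This proves (C.2).

**Step 5. Transfer to the posterior.** The real and fictitious runs agree until the first query in $B$ that satisfies $g_1\le0$. So $D_n$ is the event that no such query occurs among the first $n$ real ones. In particular, $D_n\in\mathcal F_n$, $E_B\subset D_n$, and the two histories agree on $D_n$.

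For any $F\in\mathcal F_n$, there is thus $F'\in\mathcal G$ with $F\cap D_n=F'\cap D_n$, up to a null set. Since $S_n\subset D_n$,

$$
\mathbb P(F\cap D_n\cap S_n)=\mathbb E\bigl[\mathbf 1_{F'}\mathbb P(S_n\mid\mathcal G)\bigr]\ge\mathbb E\bigl[\mathbf 1_{F\cap D_n}\mathbb P(S_n\mid\mathcal G)\bigr].
$$

Hence $\mathbb P_n(S_n)\ge s_n\mathbb E_n\zeta_n$ on $D_n$, where $\zeta_n=\min\{1,\mathbb P(S_n\mid\mathcal G)/s_n\}$.

Apply martingale convergence to $\inf_{n\ge k}\zeta_n$, and then let $k\to\infty$. This gives

$$
\liminf_n\mathbb E_n\zeta_n\ge\mathbb E[\liminf_n\zeta_n\mid\mathcal F_\infty].
$$

By (C.2), the right side is almost surely positive on $E_B$. Also, $\max_{\Lambda_n}P^1_n\ge\mathbb P_n(S_n)/|\Lambda_n|$. Combining these bounds with (C.1), almost surely on $E_B$,

$$
a_n\ge n^{-1-\gamma/d}\log^{-\kappa}n\quad\text{for all large }n. \tag{C.4}
$$

This proves the first lower bound.

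**Step 6. A minimizer that is not a vertex is never evaluated.** Fix $k$ and condition on the full values of all processes at $x^1,\dots,x^{k-1}$. These determine $x^k$. Suppose $x^k$ is new and is not a vertex.

Each $g_i(x^k)$ is conditionally a non-degenerate normal variable, so it is almost surely nonzero. If $x^k$ solves (1), it is therefore strictly feasible. It is then a two-sided local minimizer of $f$ along some coordinate line.

Consider a small closed neighborhood of $x^k$ that avoids the earlier solutions. Conditioning changes the mean of $f$ by an element of $H_0$ and its kernel by a finite-rank element of $H_0\otimes H_0$. By a cutoff, it leaves the RKHS on this neighborhood unchanged as a set. By (FH), it suffices to show that, under the prior, a fixed point is almost surely not a local minimizer along a fixed line.

A function on a line has countably many local minimum values. Since $\mathbb P(f(x)=f(x'))=0$ for $x\ne x'$, Fubini's theorem shows that, almost surely, all level sets of $f$ on the line are null. The local minimizers thus form a null set, and stationarity gives probability zero at each fixed point.

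Hence, almost surely, $r_n>0$ for all $n$ when the minimizer is not a vertex.

**Step 7. From acquisition values to errors.** In that case, Theorem 1 forces $r_n>r_{n+1}$ infinitely often.

Under $\mathbb P_n$, the variable $Y=b_n-f(x^{n+1})$ is Gaussian and independent of the feasibility of $x^{n+1}$. If $\mathbb P_n(Y>0)>0$, its law given $Y>0$ is log-concave, with mean at least $\mathrm{EI}_n(x^{n+1})\ge\theta a_n$. By (G),

$$
\mathbb P_n(r_n-r_{n+1}\ge\theta a_n)\ge e^{-1}\,\mathbb P_n(r_n>r_{n+1}).
$$

Two applications of (L) show that $r_n\ge r_n-r_{n+1}\ge\theta a_n$ infinitely often. Together with (C.4), this proves the second lower bound. ∎

## Section D. Analysis of Capped EICB

*Proof of Theorem 3.* Inequality (A.1) holds for odd $n$, so $\mathbb Ea_n\to0$ along odd $n$. Steps 2 and 3 of Section A then give $r_n\to0$ almost surely. Inequality (B.9) remains valid, because it does not depend on the sampling rule.

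**Step 1. One stage halves the error.** Fix a large $l$, and write $J=J_l$. Consider a stage $j$ with $j_0\le j\le J$. Its cap is $u=2^{-j}$, and its times are $n_1<\dots<n_K$, where $K\ge2^{l-2}/J$. Define

$$
F_{l,j}=\Gamma_j\cap\{r_{n_1}\le u,\ r_{n_K}>u/2\}.
$$

For a time $n$ of the stage, let $B_n=\mathcal A\cap\{b_{n_1}-b_n<u/2\}\in\mathcal F_n$. The capped rule gives

$$
\mathbb E_n\min\{u,r_n-r_{n+1}\}\ge\theta\sup_x\mathbb E_n\min\{u,I_n(x)\}\ge\frac{\theta u}{4}\,p_n(u/4).
$$

Summing over the stage, we have $\sum_n\mathbf 1_{B_n}\min\{u,r_n-r_{n+1}\}\le3u/2$ on every path. Therefore $\sum_n\mathbb E[\mathbf 1_{B_n}p_n(u/4)]\le6/\theta$.

At each time of the stage, $F_{l,j}\subset B_n\cap\Gamma_j\cap\{u/2<r_n\le u\}$. Multiply (B.9) by $\mathbf 1_{B_n}$, take expectations, and sum over the $K$ times. This yields

$$
\mathbb P(F_{l,j})\le CJ^{\kappa_0}(K^{-1}+2^{-J}).
$$

**Step 2. Eventually every stage succeeds.** Since $\eta=1/(\kappa_0+3)$,

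$$
\sum_{j=j_0}^{J_l}\mathbb P(F_{l,j})\le CJ_l^{\kappa_0+2}2^{-l}+CJ_l^{\kappa_0+1}2^{-J_l}
$$

is summable in $l$. Almost surely on $\mathcal A$, for large $l$, no $F_{l,j}$ occurs and $r_{2^l}\le2^{-j_1}$.

Recall that $\Gamma_j$ holds for all $j\ge j_1$. By induction on $j=j_1,\dots,J_l$, the error at the end of stage $j$ is at most $2^{-j-1}$. Hence $r_{2^{l+1}}\le2^{-J_l}$. For $2^{l+1}\le N<2^{l+2}$, we have $J_l\ge(N/4)^\eta$, which completes the proof. ∎

## Section E. Further Discussions

### E.1 Limitations

The theorems concern fixed, correctly specified priors. They allow constant-factor errors in the posterior probability of feasibility, but they do not cover the expectation propagation approximation implemented in [2]. That approximation assigns a positive probability of feasibility to a solution known to have failed.

The feedback must say which constraints were violated, as it does in Algorithm 1 of [2]. A single failure flag shared by several constraints destroys the posterior independence used in Lemma 1.

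The rates are asymptotic, and the time from which they hold is random. We have not optimized $\kappa$ or $\eta$. We make no claim of sharpness for full observations or for the squared exponential kernel.

### E.2 Potential Impact

Inequality (B.9) holds for every sampling rule, so it can be used to analyze other acquisition functions under partial observations. Its consequence (B.10) also gives an asymptotic justification for stopping when the acquisition value falls below a tolerance: the true error then exceeds the tolerance by at most a polylogarithmic factor.
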